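\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\kk}{{\bf K}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\OO}{{\cal O}}
\newcommand{\FF}{{\cal F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\bigskip\bigskip\centerline{\sc #1}\nopagebreak\medskip}
\newcommand{\subs}[1]{\medskip\noindent{\it #1}\par\nopagebreak\smallskip}
\newenvironment{stm}[1]{\par\medskip{\it #1}\quad\itshape}{\par\medskip}
\newcommand{\bw}{{\it Proof.}\quad}
\newcommand{\ew}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\large\bf Balanced Sources Need Linear Memory to Bias Linear Complexity\\
The Continued Fraction Isometry on Imperfect Input}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract ---
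Vielhaber's isometry $\kk$ sends a sequence over $\ff_q$ to the encoded
continued fraction of its generating series. It reduces the linear complexity
profile of a uniformly random sequence to coin tossing. We ask what an
imperfect source must do to change this behaviour.

Consider a probabilistic machine whose next symbol, in every state, avoids any
given coset of a proper additive subgroup with probability at least $\eta>0$.
Its transitions are otherwise arbitrary. There is $c=c(q,\eta)>0$ such that, if
the machine has at most $cn$ bits of memory, the last $cn$ of the first $n$
values of the profile have the ideal law up to an exponentially small error.
For $q=2$ the same holds for the bits of $\kk(a)$. Linear memory does suffice
to bias the profile. With memory $O(n^{1-\eps})$, the jump complexity obeys the
Law of the Iterated Logarithm with the ideal constant, and the largest
complexity deviation has the ideal L\'evy classes.

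Over a prime field we also prove that $\kk(a)$ is almost surely normal for
every nonconstant stationary source with trivial tail field. This needs no
balance condition and no bound on memory.}

\sect{I. Introduction}

For $a=(a_1,a_2,\dots)\in\ff_q^\infty$ let $L_a(n)$ be the linear complexity of
$a_1\dots a_n$. Let $m_a(n)=2L_a(n)-n$ be its deviation, and let $J_a(n)$ be the
number of jumps of $L_a$ up to $n$. The series $\sum a_ix^{-i}$ has a continued
fraction with partial denominators $A_i\in\ff_q[x]$ and convergents $P_i/Q_i$.
Encode a polynomial of degree $e$ by $e-1$ zeroes followed by its $e+1$
coefficients, the leading one first. The concatenated code words of
$A_1,A_2,\dots$, padded with zeroes if there are finitely many, form $\kk(a)$.

Vielhaber \cite{V} proved that $\kk$ is an isometry. Hence the {\it ideal
source}, whose symbols are independent and uniform, has ideal output. From this
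he derived the Law of the Iterated Logarithm for $J_a$ and the L\'evy classes of
$m_a^+(n)=\max_{i\le n}|m_a(i)|$. The purpose of such laws is to test
generators (see \cite{Vig} for a recent use), so one wants to know which
defective generators violate them. The isometry does not answer this: the image
under $\kk$ of a nonuniform product measure is in general not a product measure.

A {\it machine} starts in a fixed state $\sigma_0$. At time $i$ it draws a
symbol and a new state, $(a_i,\sigma_i)$, from a law that depends arbitrarily on
$i$ and $\sigma_{i-1}$. It has {\it memory} $w(n)$ if at most $2^{w(n)}$ states
are available at each time $i\le n$. It is {\it $\eta$--balanced} if, for all
$i$ and $\sigma_{i-1}$, the law of $a_i$ gives mass at most $1-\eta$ to every
coset of every proper additive subgroup of $\ff_q$. For prime $q$ this only says
that no symbol has probability above $1-\eta$. We take $0<\eta\le1/2$. For
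example, any binary machine followed by a channel that flips bits independently
with probability $\eta$ is $\eta$--balanced.

Our main result, Theorem 8, says that a balanced machine needs memory of order
$n$ to bias the profile near time $n$. The machine may have exponentially many
states, may change its rules at every step, and may be designed for this very
purpose. With at most $cn$ bits it still produces, on a window of length $cn$,
the ideal law up to an error $Ce^{-cn}$. The order of the memory bound is best
possible.

{\it History}\quad The ideal laws are due to Gustavson \cite{Gus},
Niederreiter \cite{Nie} and Vielhaber \cite{V}, among others. The closest
earlier work on nonuniform input that we know is that of Elkies \cite{Elk}, who
treats Hankel matrices with independent, slightly biased entries by Fourier
analysis. Our machines are the small--space sources of \cite{KRVZ}, subject to
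the unpredictability condition of Santha and Vazirani \cite{SV}. Over the reals,
continued fractions of points on fractals were studied in \cite{EFS} and
\cite{SW}, and B\'enard, He and Zhang \cite{BHZ} proved effective
equidistribution for self--similar measures.

We take from \cite{SW,BHZ} the view of digits as steps of a walk on a space of
lattices. The plan of first raising the dimension of the walk and then applying
a spectral gap goes back to Bourgain and Gamburd \cite{BG}, and our Lemma 4 is
an entropy analogue of the subcritical estimates of \cite{BH,BHZ}. Those papers
gain dimension from Bourgain's projection theorem, whose direct analogue fails
in positive characteristic because of closed subfields. We use instead the
growth of entropy under addition, in the spirit of \cite{KV,LMP}. No
self--similarity is needed, and the constants do not depend on the number of
states.

Section II translates the profile into the language of lattices. Section III
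proves an entropy inequality on which all the results rest. Section IV derives
the memory threshold. Section V obtains the Law of the Iterated Logarithm and the
L\'evy classes for balanced machines of memory $O(n^{1-\eps})$. Section VI treats
stationary sources with trivial tail field over prime fields.

Logarithms are natural. $H$ is entropy and $I$ is mutual information. Distances
between laws are in total variation. The positive constants $c,C$ may change
from line to line. They depend only on $q$ in Sections II and III, and only on
$q,\eta$ in Section IV.

\sect{II. The Lattice of a Prefix}

We use three facts from \cite[Theorems 6--8, 14, 15, Corollary 13]{V}.

\smallskip\noindent
(K1) The first $n$ symbols of $a$ and of $\kk(a)$ determine each other. In
particular, after any prefix exactly one symbol makes the next output zero.

\smallskip\noindent
(K2) Along a code word of degree $e$, $m_a$ takes the values
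$-1,\dots,-(e-1),e,e-1,\dots,0$. So the zeroes of $m_a$ are the numbers
$2\deg Q_i$, and $J_a(n)$ differs by at most one from the number of zeroes in
$[1,n]$.

\smallskip\noindent
(K3) For the ideal source, $m_a$ is a Markov chain, and the events $m_a(2i)=0$,
$i\ge1$, are independent with probability $(q-1)/q$. For $-n<e\le n$,
$e\equiv n \bmod 2$, the probability of $m_a(n)=e$ is $(q-1)q^{-|e-1/2|-1/2}$.
The remaining mass is $q^{-n}$.

\subs{A. Lattices and Profiles}

Put $t=x^{-1}$, $F=\ff_q((t))$, $\OO=\ff_q[[t]]$ and $R=\ff_q[x]$, with
$\deg t=-1$. Let $X=SL_2(F)/SL_2(R)$ be the set of lattices $\gamma R^2$,
$\gamma\in SL_2(F)$, and let $\lambda$ be its invariant probability measure.
Write
$$g=\begin{pmatrix}x&0\\0&x^{-1}\end{pmatrix},\qquad
u(y)=\begin{pmatrix}1&y\\0&1\end{pmatrix}.$$
Let $G_0=SL_2(\OO)$. For $r\ge1$ let $G_r$ be the kernel of reduction modulo
$t^r$, and let $U_r=u(t\OO)G_r$. We identify a word $s_1\dots s_l$ with
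$s=\sum s_it^i$. With $S=a_1\dots a_{2n}$, set
$$\xi_n=\xi_n(a)=g^nu(S)R^2=\{(x^n(QS-P),\,x^{-n}Q):P,Q\in R\}.$$
Then
\begin{equation}\label{walk}
\xi_{n+l}=g^lu(s)\,\xi_n,\qquad s=a_{2n+1}\dots a_{2n+2l}.
\end{equation}
Now $L_a(i)$ is the least degree of the denominator of a fraction whose
expansion starts with $a_1\dots a_i$. Therefore, for $0\le j\le2n$,
\begin{equation}\label{cone}
L_a(2n-j)-n=\min\{\deg y_2:\ (y_1,y_2)\in\xi_n,\ \deg y_1<\deg y_2+j\}.
\end{equation}

\begin{stm}{Lemma $1$}
Let $1\le r\le 2n$ and $\xi_n(a')\in U_r\xi_n(a)$. Then $m_a=m_{a'}$ on
$(2n-r,2n]$. If $z_1<\dots<z_l$, $l\ge2$, are the zeroes of $m_a$ in this
window, then $\kk(a')$ and $\kk(\zeta a)$ agree on $(z_2,z_l]$ for some
$\zeta\in\ff_q^\times$.
\end{stm}

\bw Let $\xi_n(a')=\gamma\xi_n(a)$ with $\gamma\in U_r$. For $0\le j<r$,
$\gamma$ preserves the cone in (\ref{cone}) and the function $\deg y_2$ on it.
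This gives the first claim.

At a zero $2n-j=2\deg Q_i$, the minimum in (\ref{cone}) is attained exactly by
the $\ff_q^\times$--multiples of $y^{(i)}=(x^n(Q_iS-P_i),x^{-n}Q_i)$. Indeed,
the difference of two distinct fractions with denominators of degree $\deg Q_i$
has degree at least $-2\deg Q_i$. After shifting the indices for $a'$, we thus
have $\gamma y^{(i)}=\zeta_iy'^{(i)}$ with $\zeta_i\in\ff_q^\times$ for each zero
in the window. Compare the recursions $y^{(i)}=A_iy^{(i-1)}+y^{(i-2)}$ for $a$
and $a'$. They give $\zeta_i=\zeta_{i-2}$ and $A_i'=(\zeta_{i-1}/\zeta_i)A_i$ from
the third zero on. Finally, replacing $a$ by $\zeta a$ multiplies $A_i$ by
$\zeta^{(-1)^i}$.\ew

By reduction theory \cite[Ch.~II, \S1.6]{Ser}, every $\xi\in X$ is
$\gamma g^hR^2$ with $\gamma\in G_0$ and a unique {\it height} $h=h(\xi)\ge0$.
The stabilizer of $g^hR^2$ in $G_0$ is $SL_2(\ff_q)$ for $h=0$. For $h>0$ it has
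order $(q-1)q^{2h+1}$ and reduces modulo $t$ onto the lower triangular group.
Orbit measures are inversely proportional to these orders. So height $0$ has
measure $(q-1)/q$, height $h>0$ has measure $(q^2-1)q^{-2h-1}$, and
\begin{equation}\label{vol}
\lambda(G_r\xi)\ge q^{-3r-2h(\xi)-1}.
\end{equation}

Let ${\cal I}=\{\gamma\in G_0:\gamma_{12}\in t\OO\}$. Let $m(\xi)$ be twice the
minimum in (\ref{cone}) for $j=0$, so that $m(\xi_n)=m_a(2n)$. Then
$m(\gamma g^hR^2)$ is $-2h$ for $\gamma\in{\cal I}$ and $2h$ for all other
$\gamma\in G_0$. By the Bruhat decomposition of $SL_2(\ff_q)$, the
$\cal I$--orbits in $X$ are exactly the level sets of $m$.

\subs{B. Mixing}

The next lemma is a standard kind of estimate. We derive it from (K3), in every
characteristic. Let $T_nf(\xi)$ be the average of $f(g^nu(y)\xi)$ over
$y\in t\OO$. Then $T_nT_l=T_{n+l}$ and $\int T_nf\,d\lambda=\int f\,d\lambda$.

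\begin{stm}{Lemma $2$}
Let $f\colon X\to[-1,1]$ be $G_r$--invariant, $r\ge1$, with $\int f\,d\lambda=0$.
Then $T_nf$ is $G_r$--invariant, and
$$(i)\ \ |T_nf(\xi)|\le Cq^{3r+h(\xi)-n/2},\qquad
(ii)\ \ |\langle f\circ u(y),f\rangle|\le Cq^{2r-(\deg y)/2}.$$
\end{stm}

\bw For $\gamma\in{\cal I}$ and $y\in t\OO$ we have $u(y)\gamma=b\,u(y')$, where
$y'=(\gamma_{12}+y\gamma_{22})/(\gamma_{11}+y\gamma_{21})$ and $b\in G_0$ is
lower triangular. The map $y\mapsto y'$ is an isometry of $t\OO$, and $b\in G_r$
if $\gamma\in G_r$. Passing to $g^nbg^{-n}$ multiplies the lower left entry by
$t^{2n}$. Hence $T_n$ preserves invariance under $G_r$ and under $\cal I$.
Moreover, $T_rf$ is $\cal I$--invariant if $f$ is also invariant under the
diagonal matrices in $G_0$. We claim that
\begin{equation}\label{L2}
\|T_nf\|_2\le Cq^{r-n/2}.
\end{equation}

First let $f$ be $\cal I$--invariant, that is, a function of $m$. Then $T_n$ acts
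as $2n$ steps of the ideal chain. From $m=\pm2h$ this chain reaches $0$ within
$2h+2Z$ steps, where $\Pr(Z>i)=q^{-i}$. By (K3), its law after $2n$ steps is
within
$$\EE\min(1,q^{-2(n-h-Z)})\le Cq^{2(h-n)/3}$$
of a fixed law. So $T_nf$ is within $Cq^{2(h-n)/3}$ of a fixed constant. Since
$q^{2h/3}\in L^2(\lambda)$ and $\int T_nf=0$, the constant is zero and
$\|T_nf\|_2\le Cq^{-2n/3}$.

In general assume $n\ge r$, and write $f=f_0+f_1$, where $f_0$ is the average of
$f$ over the diagonal matrices of $G_0$. The first case applies to
$T_nf_0=T_{n-r}T_rf_0$. Next, $\|T_nf_1\|_2^2$ is the average of
$\langle f_1\circ u(y),f_1\rangle$ over $\deg y<2n$. For $\deg y\ge r$ the outer
factors in
$$u(y)=\begin{pmatrix}1&0\\1/y&1\end{pmatrix}\iota(y)
\begin{pmatrix}1&0\\1/y&1\end{pmatrix},\qquad
\iota(y)=\begin{pmatrix}0&y\\-1/y&0\end{pmatrix},$$
lie in $G_r$, so $u(y)$ may be replaced by $\iota(y)$. As
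$\iota(ey)={\rm diag}(e,e^{-1})\iota(y)$ for $e\in\OO^\times$, the average over
each degree $\ge r$ vanishes. Thus $\|T_nf_1\|_2^2\le4q^{r-2n}$, and (\ref{L2})
follows.

Part $(i)$ follows from (\ref{vol}) and (\ref{L2}). In $(ii)$ we may assume
$n=\deg y\ge r$. Then $\iota(y)=g^n\gamma$ with $\gamma\in G_0$, and the inner
product is $\langle f\circ g^n,f\circ\gamma^{-1}\rangle$. The second factor is
invariant under $u(t^{2r+1}\OO)$. Averaging over this group turns the first
factor into $(T_{n-r}f)\circ g^r$, and (\ref{L2}) applies.\ew

\subs{C. A Criterion for Normality}

Call $a$ {\it regular} if $\kk(a)$ is normal (every word $b$ has frequency
$q^{-|b|}$) and $J_a(n)/n\to(q-1)/2q$. Fix a word $b$ and $0<\tau<1$. Call the
window $(2n-\rho,2n]$ {\it $\tau$--bad} for $a$ if one of the following holds:
the number of occurrences of $b$ in $\kk(a)$ inside it differs from
$q^{-|b|}\rho$ by more than $\tau\rho$, or the number of zeroes of $m_a$ in it
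differs from $\frac{q-1}{2q}\rho$ by more than $\tau\rho$. Let $\Omega(n,\rho)$ be
the union of the orbits $U_\rho\xi_n(a)$ over all such $a$.

\begin{stm}{Lemma $3$}
$(i)$ There is $c_0=c_0(q,b,\tau)>0$ with
$\lambda(\Omega(n,\rho))\le e^{-c_0\rho}$ for $1/c_0\le\rho\le n/24$.

$(ii)$ Suppose that for every $b$ and every rational $\tau$ there is
$\delta\in(0,1/24]$ with $\xi_n(a)\notin\Omega(n,2\lfloor\delta n/2\rfloor)$ for
all large $n$. Then $a$ is regular.
\end{stm}

\bw $(i)$ The set $\Omega=\Omega(n,\rho)$ is $U_\rho$--invariant. So
$T_n1_\Omega(R^2)$ is the ideal probability of $\xi_n\in\Omega$, and by Lemma 2
it differs from $\lambda(\Omega)$ by at most $Cq^{-9\rho}$. Let
$\xi_n(a)\in\Omega$. By Lemma 1, either $(z_2,z_l]$ (empty if $l<2$) misses more
than $\tau\rho/2$ positions of the window, or the window is $\tau/2$--bad for
some $\zeta a$. By (K1), (K3) and Chernoff's bound, both events have ideal
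probability exponentially small in $\rho$.

$(ii)$ Starting from the right, tile $[1,2n]$ by $O(\log n)$ windows that are not
bad and a bounded initial piece.\ew

\sect{III. An Entropy Inequality}

\subs{A. Deficiency}

Let $\xi$ be a random lattice with finitely many values and $N$ a compact open
subgroup. The {\it deficiency} of $\xi$ is
$$D(\xi;N)=\sum_{N\text{--orbits }\omega}\Pr(\xi\in\omega)
\log\frac{\Pr(\xi\in\omega)}{\lambda(\omega)}\ \ge0.$$
It is unchanged if $\xi,N$ are replaced by $\gamma\xi,\gamma N\gamma^{-1}$. If
$\xi$ always lies in an $N$--invariant set $\Omega$, then
$D(\xi;N)\ge-\log\lambda(\Omega)$. Write $D(\xi|W;N)$ for the mean deficiency of
the conditional law given $W$. Then
\begin{equation}\label{cond}
D(\xi|W,W';N)=D(\xi|W;N)+I(W';N\xi\,|\,W).
\end{equation}

Fix a representative of each $N$--orbit. A {\it lift} of $\xi$ to $N$ is a
factorization $\xi=\gamma z$, where $z$ is the representative of $N\xi$ and
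$\gamma\in N$ is drawn uniformly, with fresh randomness, from the finitely many
choices. For an open subgroup $N'\subset N$,
\begin{equation}\label{lift}
D(\xi|W;N')=D(\xi|W;N)+\log[N:N']-H(N'\gamma\,|\,z,W).
\end{equation}
Indeed, the map $N'\gamma\mapsto N'\gamma z$ sends the uniform law to $\lambda$
conditioned on $Nz$, and the conditional law of $N'\gamma$ is constant on its
fibres. In particular, passing from $N$ to $N'$ raises the deficiency by an
amount between $0$ and $\log[N:N']$.

\subs{B. The Setting}

Fix $0<\eps\le1/24$ and integers $k,B\ge1$. Put $\delta=\eps/k$, and let
$M\ge\delta^{-2}$ be an even multiple of $B$.

Consider any machine, balanced or not. Let $s^{(1)},s^{(2)},\dots$ be its outputs
in independent runs started at time $i$ in the state $\sigma_i$. We define two
functions of $\sigma_i$:
\begin{align*}
\alpha_i&=\text{the mean of }\min(M,\text{ length of the common prefix of }
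s^{(1)},s^{(2)}),\\
\beta_i&=B\log q-H(\text{the first $B$ symbols of }s^{(1)}+\dots+s^{(k)}).
\end{align*}
Let $\PP$ be the law of the run (symbols and states) up to time $2n$. Let $\QQ$
be any other law on runs, and let $\kappa$ be its relative entropy with respect
to $\PP$. Let $\xi_0\in X$ be any fixed lattice, and define $\xi_i$ by
(\ref{walk}). In this section the run has the law $\QQ$. We assume that $n$ is
large in terms of $q,\delta,M$, and that
\begin{equation}\label{hyp}
\begin{gathered}
\EE\sum_{i<2n,\ M|i}\alpha_i\le\delta^2n,\qquad
\EE\sum_{i<2n,\ B|i}\beta_i\le\eps n,\\
\kappa\le n/M^5,\qquad w(2n)\le n/M,\qquad \max_{i\le n}\EE\,h(\xi_i)\le n/M.
\end{gathered}
\end{equation}
We write $E$ for any quantity of the form $C\delta^2n$.

{\it Replacing a block}\quad Cut the run into blocks of length $M'\in\{M,B\}$.
For a block $W'$, let $\kappa'$ be the mean relative entropy of its law given the
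past, with respect to the law prescribed by the machine. The numbers $\kappa'$
sum to at most $\kappa$. By Pinsker's inequality there is a block $\widetilde W'$
which, given the past and any lift of an earlier lattice, has the machine's law,
and which differs from $W'$ with probability $p\le\sqrt{\kappa'}$.

Suppose that two pairs $(Y,Z)$ and $(\widetilde Y,\widetilde Z)$ agree outside an
event of probability $p$, and that $\widetilde Y$ has at most $q^{3M'}$ values.
Conditioning on the indicator of that event gives
$$H(Y|Z)\ge H(\widetilde Y|\widetilde Z)-3M'p\log q-2\sqrt p.$$
So replacing $W'$ by $\widetilde W'$ in such an entropy costs at most
$CM'\kappa'^{1/4}$. By concavity, the total cost over all blocks is at most
$Cn^{3/4}(M'\kappa)^{1/4}\le Cn/M\le E$.

\subs{C. Known Steps Lose Little Entropy}

\begin{stm}{Lemma $4$}
Let $i\le i'\le n$, $M|2i$ and $j\ge2M^2$. Let $W$ be the run from time $2i$ to
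time $2i'$, including $\sigma_{2i}$. Then
$$D(\xi_{i'}|W;G_j)\le D(\xi_i;G_j)+E.$$
\end{stm}

\bw For $j\le r\le2j$ put
$$N_r=G_r\ \ (q\text{ odd}),\qquad
N_r=\{\gamma\in G_j:\gamma_{12},\gamma_{21}\in t^r\OO\}\ \ (q\text{ even}).$$
In both cases $N_j=G_j$ and $[N_r:N_{r+1}]\le q^3$.

We advance $M$ symbols at a time. Let $\xi$ be the current lattice, let $W$ now
denote the run from time $2i$ to the current time, and put $d_r=D(\xi|W;N_r)$.
Let $\Phi$ be the average of $d_r$ over $j+M\le r<j+M+M^2$. It differs from $d_j$
by at most $CM^2$. At the start $d_j\le D(\xi_i;G_j)+w(2n)$, by (\ref{cond}).

Let $W'$ be the next block and $s$ its symbols. The new value of $d_r$ is
$$d_r'=D(\xi|W,W';N_r^s),\qquad N_r^s=u(-s)g^{-M/2}N_rg^{M/2}u(s).$$
We describe $N_r^s$ for $r$ in the averaging range. For
$\gamma=\left(\begin{smallmatrix}1+\gamma_0&\gamma_+\\
\gamma_-&*\end{smallmatrix}\right)$, the matrix $\gamma'=u(s)\gamma u(-s)$ has
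$$\gamma_-'=\gamma_-,\qquad\gamma_0'=\gamma_0+s\gamma_-,\qquad
\gamma_+'=\gamma_+-s^2\gamma_-
+s\,\frac{\gamma_+\gamma_--2\gamma_0-\gamma_0^2}{1+\gamma_0}.$$
The group $N_r^s$ consists of those $\gamma\in N_{r-M}$ with
$\gamma_+'\in t^{r+M}\OO$ and, for odd $q$, also $\gamma_0'\in t^r\OO$.

For odd $q$, the map
$\gamma\mapsto(v_+,v_0,v_-)=t^{M-r}(\gamma_+,\gamma_0,\gamma_-)$ identifies
$N_{r-M}/N_{r+M}$ with the additive group $(\OO/t^{2M})^3$. The image of $N_r^s$
is the kernel of
$$\pi_s(v)=(v_+-2sv_0-s^2v_-\bmod t^{2M},\ \ v_0+sv_-\bmod t^M).$$
For even $q$, the coordinates $(v_+,v_-)$ identify $N_{r-M}/N_{r+M}$ with
$(\OO/t^{2M})^2$, because $j\ge2M$. Since $2j\ge r+M$, the image of $N_r^s$ is
the kernel of $\pi_s(v)=v_++s^2v_-$.

Lift $\xi=\gamma z$ to $N_{r-M}$, and let $V$ be the image of $\gamma$ in the
quotient. The machine's law for $W'$ is determined by $W$, so
$I(W';\xi|W)\le\kappa'$. By (\ref{cond}) and (\ref{lift}),
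\begin{equation}\label{step}
d_r'\le d_{r-M}+\kappa'+\log[N_{r-M}:N_r^s]-H(\pi_sV\,|\,z,W,W').
\end{equation}
Replace $W'$ by $\widetilde W'$ in the last term, and condition on $(z,W)$. Then
$s$ is independent of $V$, and we must bound the mean over $s$ of $H(\pi_sV)$.

Take three independent samples $s_1,s_2,s_3$. Let $e$ be $3$ plus the sum of the
lengths of their pairwise common prefixes. Its mean is $3(1+\alpha)$, where
$\alpha$ is the current $\alpha_i$. Each system of linear forms below has a
kernel with at most $q^{6e}$ elements. If the $s_i$ are distinct, this follows
from its determinant. Otherwise $e\ge M$ and the bound is trivial.

For even $q$, the pair $\pi_{s_1},\pi_{s_2}$ has determinant $(s_1-s_2)^2$. Hence
$$H(\pi_{s_1}V)+H(\pi_{s_2}V)\ge H(V)-Ce.$$

For odd $q$, let $\bar V=V\bmod t^M$ and
$\phi_{il}(v)=v_+-(s_i+s_l)v_0-s_is_lv_-$. Since
$\phi_{il}=\phi_{ii}+(s_i-s_l)(v_0+s_iv_-)$, the value $\pi_{s_i}V$ determines
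all $\phi_{il}(\bar V)$. Therefore
$$H(\pi_{s_i}V)\ge H\big((\phi_{il}(\bar V))_{l\ne i}\big)
+H(\phi_{ii}(V)\,|\,\bar V).$$
Both $(\phi_{12},\phi_{13},\phi_{23})$ and $(\phi_{11},\phi_{22},\phi_{33})$ have
determinant $\prod_{i<l}(s_i-s_l)$ up to a unit. Sum over $i$, using Shearer's
inequality for the first terms and subadditivity for the second. This gives
$$\sum_{i=1}^3H(\pi_{s_i}V)\ge2H(\bar V)+H(V|\bar V)-Ce=H(\bar V)+H(V)-Ce.$$

Now average, and insert these bounds into (\ref{step}). The index there is
$q^{2M}$ for even $q$ and $q^{3M}$ for odd $q$. By (\ref{lift}), $H(V|z,W)$ is
expressed by $d_{r+M}-d_{r-M}$, and $H(\bar V|z,W)$ by $d_r-d_{r-M}$. We obtain
$$d_r'\le d_r+\vartheta\,(d_{r+M}-2d_r+d_{r-M})
+\kappa'+CM\kappa'^{1/4}+C(1+\EE\alpha),$$
with $\vartheta=1/2$ for even $q$ and $\vartheta=1/3$ for odd $q$.

The second differences telescope. Since $0\le d_{r+M}-d_r\le3M\log q$, their
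average over $M^2$ consecutive $r$ is at most $3\log q$. By (\ref{hyp}), the
total increase of $\Phi$ over all blocks is thus at most $E$. A last incomplete
block costs at most $3M\log q$, because
$g^lu(s)G_{j+M}u(-s)g^{-l}\subset G_j$ for $2l\le M$.\ew

\subs{D. Forgetting the Steps Gains Entropy}

Let $\rho$ be the largest multiple of $M$ not exceeding $\delta n$, and put
$\ell=12\rho$.

\begin{stm}{Lemma $5$}
Let $\ell|i$ and $i+2\ell\le n$. Let $W$ be the run from time $2i$ to time
$2i+4\ell$, including $\sigma_{2i}$. Let $\beta$ be the part of the second sum
in $(\ref{hyp})$, with its expectation, that comes from times in
$[2i,2i+4\ell)$. Then
$$I(W;G_{8\ell+1}\xi_{i+2\ell})\ge
\tfrac1k\big(D(\xi_{i+\ell};G_\rho)-\beta\big)-E.$$
\end{stm}

\bw Put $\xi=\xi_i$, $N'=G_{4\ell+1}$ and $N=U_{4\ell+1}$. Then $N/N'$ is the
additive group $\ff_q^{4\ell}$. Lift $\xi=\gamma z$ to $N$, and let $Y$ be the
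class of $\gamma$. Let $s$ be the symbols of $W$. Then $u(s)\gamma$ is a lift of
$u(s)\xi$, with class $Y+s$. By (\ref{walk}), the orbit
$G_{8\ell+1}\xi_{i+2\ell}$ determines $N'u(s)\xi$. So (\ref{cond}) and
(\ref{lift}) give
\begin{equation}\label{gain}
I(W;G_{8\ell+1}\xi_{i+2\ell})\ge D(u(s)\xi|W;N')-D(u(s)\xi;N')
\ge H(Y+s|z)-H(Y|z,W).
\end{equation}

We use the inequality of Kaimanovich and Vershik \cite{KV}. If
$Z,s^{(1)},\dots,s^{(k)}$ are independent elements of a finite abelian group and
the $s^{(l)}$ have the same law, then
$$H(Z+s^{(1)}+\dots+s^{(k)})-H(Z)\le k\big(H(Z+s^{(1)})-H(Z)\big).$$
In particular $H(Z+s^{(1)})\ge(1-\frac1k)H(Z)+\frac1kH(s^{(1)}+\dots+s^{(k)})$.

Cut $Y$ and $s$ into blocks $Y_j,s_j$ of length $B$. Let ${\cal G}_j$ consist of
$z$, of $Y_1,\dots,Y_{j-1}$, and of the part of $W$ before block $j$. By the
chain rule,
$$H(Y+s|z)\ge\sum_jH(Y_j+s_j|{\cal G}_j),\qquad
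\sum_jH(Y_j|{\cal G}_j)\ge H(Y|z,W).$$
In the $j$--th term of the first sum, replace $s_j$ by a block with the machine's
law. It is independent of $Y_j$ given ${\cal G}_j$. Summing the inequality above,
$$H(Y+s|z)\ge(1-\tfrac1k)H(Y|z,W)+\tfrac1k(4\ell\log q-\beta)-E.$$
So the right side of (\ref{gain}) is at least $(\Delta-\beta)/k-E$, where
$$\Delta=4\ell\log q-H(Y|z,W)=D(\xi|W;N')-D(\xi|W;N).$$

It remains to show $\Delta\ge D(\xi_{i+\ell};G_\rho)-E$. Fix $W$, and let $s'$ be
the first half of $s$. Consider two partitions of $X$: into $N$--orbits, and into
preimages of $G_\rho$--orbits under $g^\ell u(s')$. Both are coarser than the
partition into $N'$--orbits. Let $\omega_1,\omega_2$ be their cells containing
$\xi$, and let $\omega=G_\rho\xi_{i+\ell}$. Lemma 2$(i)$ and (\ref{vol}) give
$$\frac{\lambda(\omega_1\cap\omega_2)}{\lambda(\omega_1)\lambda(\omega_2)}
=\frac{T_\ell1_\omega(\xi)}{\lambda(\omega)}
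\le Cq^{h(\xi_i)+2h(\xi_{i+\ell})}.$$
The deficiency for $N'$ is at least the relative entropy on the common
refinement of the two partitions. Since $I(\omega_1;\omega_2|W)\ge0$, this yields
$$D(\xi|W;N')\ge D(\xi|W;N)+D(\xi_{i+\ell}|W;G_\rho)
-C\,\EE\big(1+h(\xi_i)+h(\xi_{i+\ell})\big).$$
Now apply (\ref{cond}) and (\ref{hyp}).\ew

\begin{stm}{Theorem $6$}
Under $(\ref{hyp})$, for large $n$ and all $r\le\delta n$, we have
$D(\xi_n;G_r)\le C_1\eps\delta n$. The constant $C_1$ depends only on $q$.
\end{stm}

\bw Lemma 4 and (\ref{cond}) give
$D(\xi_n;G_\rho)\le D(\xi_{i+\ell};G_\rho)+E$. Together with Lemma 5, and with
Lemma 4 for $j=8\ell+1$, this gives
$$D(\xi_{i+2\ell};G_{8\ell+1})\le D(\xi_i;G_{8\ell+1})
-\tfrac1k\big(D(\xi_n;G_\rho)-\beta\big)+E.$$
Sum over $i=0,2\ell,4\ell,\dots$. There are
$\lfloor n/2\ell\rfloor\ge1/(48\delta)$ terms, and the numbers $\beta$ sum to at
most $\eps n$. Deficiencies are nonnegative, and
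$D(\xi_0;G_{8\ell+1})\le C\delta n$ by (\ref{vol}). Therefore
$$D(\xi_n;G_\rho)\le48\eps\delta n+Ck\delta^2n\le C\eps\delta n.$$
Passing from $\rho$ to any $r\le\delta n$ adds at most $3M\log q$.\ew

\sect{IV. The Memory Threshold}

Let $\FF_i$ be the $\sigma$--field generated by the run up to time $i$.

\subs{A. Equidistribution}

An $\eta$--balanced machine rarely reaches a large height. Fix the run up to time
$2i$, and put $e_0=|m_a(2i)|$. Suppose $m_a(n)=-e$ with $e\ge e_0$ at a later time
$n$. By (K2), the last $e-e_0$ outputs are zero and lie after time $2i$. By (K1)
this has probability at most $(1-\eta)^{e-e_0}$. If $m_a(n)=e>e_0$, then
$m_a(n-j-1)=1-e-j$ for some $j\ge0$ with $n-j-1\ge2i$. Summing over $j$ and $e$,
\begin{equation}\label{tail}
\PP\big(h(\xi_{i'})\ge h(\xi_i)+e\ \big|\ \FF_{2i}\big)\le C(1-\eta)^{e}
\qquad(i'\ge i,\ e\ge0).
\end{equation}

\begin{stm}{Proposition $7$}
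There are $c,C>0$, depending only on $q$ and $\eta$, with the following property.
Let the machine be $\eta$--balanced, and let $f\colon X\to[-1,1]$ be
$G_r$--invariant. If $r$, $h(\xi_i)$ and $w(2i+2n)$ are at most $cn$, then
$$\Big|\EE\big(f(\xi_{i+n})\,|\,\FF_{2i}\big)-\int f\,d\lambda\Big|\le Ce^{-cn}.$$
\end{stm}

\bw Fix the past and shift time so that $i=0$. We may assume that $n$ is large
and that $\int f=0$. Put $\theta=\eta/24$,
$\eps=\min(1/24,\theta/(5C_1))$ and $B=1$.

A balanced law has all its nontrivial Fourier coefficients bounded away from $1$
in absolute value. So we can choose $k=k(q,\eta)$ such that always
$\beta_j\le\eps/2$. Put $\delta=\eps/k$. Since always $\alpha_j\le1/\eta$, we can
choose an even $M\ge\delta^{-2}$ for which the first condition in (\ref{hyp})
holds for all large lengths. The constant $c$ is chosen last, and small.

Let $l=\lfloor\delta n/4\rfloor$ and $n'=n-l$. For a state $\sigma$ at time
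$2n'$, let $\varphi_\sigma(\xi)$ be the mean of $f(g^lu(s)\xi)$, where $s$ is the
word of length $2l$ that the machine emits from $\sigma$. We may assume
$r\le l/8$, so $\varphi_\sigma$ is $G_{3l}$--invariant. For independent copies
$s,s'$, Lemma 2$(ii)$ gives
$$\|\varphi_\sigma\|_2^2=\EE\langle f\circ u(x^{2l}(s-s')),f\rangle
\le(1-\eta)^l+Cq^{2r-l/2}\le Ce^{-4\theta l}.$$
Here the first term accounts for pairs that agree in their first $l$ symbols.
Hence $\Omega=\{\max_\sigma|\varphi_\sigma|>e^{-\theta l}\}$ satisfies
$$\lambda(\Omega)\le C2^{cn}e^{-2\theta l}\le e^{-\theta l}.$$

It suffices to show $\PP(\xi_{n'}\in\Omega)<e^{-cn}$. Otherwise let $\QQ$ be the
law of the run up to time $2n'$, conditioned on $\xi_{n'}\in\Omega$. Then
$\kappa\le cn$. By (\ref{tail}) and Jensen's inequality,
$\EE_\QQ h(\xi_j)\le h(\xi_0)+C(1+\kappa)$. So (\ref{hyp}) holds for $n'$ if $c$
is small. As $3l\le\delta n'$, Theorem 6 gives
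$$\theta l\le-\log\lambda(\Omega)\le D(\xi_{n'};G_{3l})\le\theta\delta n/5.$$
This is false for large $n$.\ew

\subs{B. The Main Theorem}

\begin{stm}{Theorem $8$}
For all $q$ and $\eta$ there are $c,C>0$ such that the following holds for every
$\eta$--balanced machine. In $(i)$ and $(ii)$ assume $w(n)\le cn$, and put
$l=\lfloor cn\rfloor$.

$(i)$ The law of $(m_a(i))_{n-l<i\le n}$ is within $Ce^{-cn}$ of its law for the
ideal source.

$(ii)$ For $q=2$, the law of $(\kk(a)_i)_{n-l<i\le n}$ is within $Ce^{-cn}$ of
the uniform law on $\ff_2^l$.

$(iii)$ If $w(n)\le cn$ for all large $n$, then almost surely $\kk(a)$ is normal
and $J_a(n)/n\to(q-1)/2q$.
\end{stm}

\bw For $(i)$ and $(ii)$ we may let the source be ideal after time $n$, by (K1).
Put $n^*=\lceil(n+l)/2\rceil$ and $r=3l+2$. Apply Proposition 7 with $i=0$ to the
machine and to the ideal source. For small $c$, the two laws of the orbit
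$G_r\xi_{n^*}$ are exponentially close. Lemma 1 now gives $(i)$.

Consider the event that $m_a$ has two zeroes in $(n-2l,n-l]$ and one in
$(n,n+l]$. It is determined by the orbit, and by (K3) it fails with exponentially
small ideal probability. For $q=2$, on this event the orbit determines $\kk(a)$
on $(n-l,n]$. This gives $(ii)$, after decreasing $c$.

For $(iii)$, apply Proposition 7 to the indicator of
$\Omega(n,2\lfloor\delta n/2\rfloor)$ with a small fixed $\delta$. Then use
Lemma 3 and the Borel--Cantelli lemma.\ew

{\it Example}\quad Linear memory suffices to bias the profile. Let the machine
store its whole output. With probability $1/2$ it emits the symbol that makes the
next symbol of $\kk(a)$ zero, and otherwise it emits a uniform symbol. It is
$1/4$--balanced and has memory $n\log_2q$. The symbols of $\kk(a)$ are independent
and nonzero with probability $(q-1)/2q$. So $J_a(n)/n$ tends to half its ideal
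limit.

{\it Example}\quad Balance cannot be weakened to a positive entropy rate. Let
$a_i=0$ for odd $i$, and let the other symbols be ideal. This needs no memory.
The generating series lies in $\ff_q((x^{-2}))$, so every $A_i$ has even degree.
Again $J_a(n)/n$ tends to half its ideal limit.

\begin{stm}{Corollary $9$}
There are $c,C>0$ such that no randomized algorithm that reads $n$ ideal bits
once, from left to right, with $cn$ bits of memory, guesses $\kk(a)_n$ with
probability above $\frac12+Ce^{-cn}$.
\end{stm}

\bw By (K1), $\kk(a)_n=a_n+\psi(a_1,\dots,a_{n-1})$ for some function $\psi$.
Let a machine emit $n-1$ ideal bits and feed them to the algorithm. It then feeds
it one more ideal bit $b$, receives the guess $b'$, and emits $b+b'$ with
probability $3/4$ and the other bit otherwise. If the guess is right with
probability $\frac12+p$, then $\kk(a)_n=0$ with probability $\frac12+\frac p2$.
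Apply Theorem 8$(ii)$.\ew

\sect{V. The Law of the Iterated Logarithm and L\'evy Classes}

In this section the machine is $\eta$--balanced and $w(n)=O(n^{1-\eps})$ for some
$\eps>0$. Fix an integer $d>\max(2,2/\eps)$ and put $n_j=j^d$. Split the block
$(n_j,n_{j+1}]$ into its first $j^{d-2}$ indices, the {\it gap} $\Gamma_j$, and
the remainder $\Sigma_j$. Then $w(2n_{j+1})=o(j^{d-2})$.

Call a quantity {\it negligible} if each of its moments decays faster than every
power of $j$. By (\ref{tail}), the probability of $h(\xi_i)>\sqrt j$ is
negligible, uniformly in $i$. Proposition 7 and Lemma 1 therefore give the
following, for each fixed $c'>0$.

\smallskip\noindent
$(*)$ Let $i'\le n_{j+1}$ and $i'-i\ge c'j^{d-2}$. Let $f$ be a function, bounded
by $1$, of the last $c(i'-i)$ values of $m_a$ up to time $2i'$. Then
$\EE(f|\FF_{2i})$ differs negligibly from the ideal mean of $f$.

\smallskip
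Also, by Theorem 8, the unconditional law of $m_a$ on $(2n_{j-1},2n_{j+1}]$ is
ideal up to a negligible error.

\subs{A. Jump Complexity}

\begin{stm}{Theorem $10$}
For a balanced machine of memory $O(n^{1-\eps})$ there are $\delta>0$ and, on an
extension of the probability space, a standard Brownian motion $\sf B$ with
$$J_a(n)=\frac{q-1}{2q}\,n+{\sf B}\Big(\frac{q-1}{2q^2}\,n\Big)
+O(n^{1/2-\delta})\qquad\text{almost surely.}$$
In particular, almost surely
$$\limsup_{n\to\infty}\frac{\pm\big(J_a(n)-\frac{q-1}{2q}n\big)}
{\sqrt{\frac{q-1}{q^2}\,n\log\log n}}=1.$$
\end{stm}

\bw Put $X_i=1_{\{m_a(2i)=0\}}-(q-1)/q$ and $v=(q-1)/q^2$. For the ideal source
the $X_i$ are independent, with mean $0$ and variance $v$. By (K2) it suffices to
approximate $\sum_{i\le n}X_i$ by ${\sf B}(vn)$. Let $Z_j$ and $Z_j'$ be the sums
of the $X_i$ over $\Sigma_j$ and $\Gamma_j$.

By $(*)$, $\EE(Z_j|\FF_{2n_j})$ is negligible. So is the mean of $Z_j'$ given the
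past up to the end of $\Gamma_{j-1}$. Next, $\EE(Z_j^2|\FF_{2n_j})-v|\Sigma_j|$ is
negligible. To see this, take $i\le i'$ in $\Sigma_j$. If
$2(i'-i)+1\le cj^{d-2}$, apply $(*)$ to $X_iX_{i'}$. Otherwise apply it to
$X_{i'}$ given $\FF_{2i}$.

The unconditional law gives $\EE Z_j^4=O(j^{2d-2})$ and $\EE Z_j'^2=O(j^{d-2})$.
With Hoeffding's inequality it also shows that the partial sums inside block $j$
are almost surely $O(j^{(d-1)/2}\log j)$.

Subtract the negligible conditional means, whose sum converges almost surely. Then
$(Z_j)$ and $(Z_j')$ are martingale differences. By Doob's inequality along
powers of two, a martingale with second moment $O(j^b)$, $b>0$, is almost surely
$O(j^{b/2}\log j)$. Thus $\sum_{l\le j}Z_l'=O(j^{(d-1)/2}\log j)$.

The Skorokhod embedding \cite[Theorem A.1]{HH} writes
$\sum_{l\le j}Z_l={\sf B}(\tau_1+\dots+\tau_j)$, where the $\tau_l-Z_l^2$ are
martingale differences and $\EE\tau_l^2\le C\EE Z_l^4$. Apply the martingale
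bound to $\tau_l-Z_l^2$ and to $Z_l^2-\EE(Z_l^2|\FF_{2n_l})$. This gives
$$\tau_1+\dots+\tau_j=vj^d+O(j^{d-1/2}\log j)\qquad\text{almost surely.}$$
The usual bound on Brownian increments now yields the claim with
$\delta=1/(5d)$.\ew

\subs{B. Linear Complexity Deviation}

\begin{stm}{Theorem $11$}
Consider a Borel property of the sequence $(m_a^+(n))_n$ that is unaffected by
changing finitely many terms. It has the same probability for a balanced machine
of memory $O(n^{1-\eps})$ as for the ideal source. In particular, the four L\'evy
classes of $m^+$ defined in {\rm\cite[Section V]{V}} are the same.
\end{stm}

\bw Let $e_i$ be the degree of the code word ending at position $2i$, and let
$e_i=0$ if none ends there. For $1\le e<i$, the ideal probability of $e_i=e$ is
$p_e=(q-1)^2q^{-e-1}$. Put $\theta_j=\lceil(d-\frac14)\log_qj\rceil$ and
$$\Lambda_j=\{(i,e_i):\ n_j<i\le n_{j+1},\ e_i\ge\theta_j\}.$$
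For large $j$, let $\mu_j$ be the law that gives mass $p_e$ to each singleton
$\{(i,e)\}$ with $n_j<i\le n_{j+1}$ and $e\ge\theta_j$, and the remaining mass to
the empty set.

By the unconditional law, the expected number of elements of $\Lambda_j$ with
$i\in\Gamma_j$ is $O(j^{-7/4})$, and the expected number with $e_i>\sqrt j$ is
negligible. The same bounds hold under $\mu_j$. The expected number of pairs of
distinct elements of $\Lambda_j$ is $O(j^{-3/2})$. For $i\in\Sigma_j$ and
$e\le\sqrt j$, the difference $\PP(e_i=e|\FF_{2n_j})-p_e$ is negligible by $(*)$.

So the mean distance between $\mu_j$ and the law of $\Lambda_j$ given
$\FF_{2n_j}$ is $O(j^{-3/2})$. Coupling block by block, the law of
$(\Lambda_j)_{j\ge j_0}$ is within $O(j_0^{-1/2})$ of
$\bigotimes_{j\ge j_0}\mu_j$. Hence every tail event of $(\Lambda_j)$ has the
probability given by this product. The same is true for the ideal source.

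Under the product law, the probability that no $\Lambda_l$ with $j/2\le l<j$
contains a degree above $(d-\frac18)\log_qj$ is at most $\exp(-cj^{1/8})$. So
almost surely this happens only finitely often, for the machine and for the ideal
source. For large $j$, a code word that is not listed and begins before
$2n_{j+1}$ has degree below $\theta_{j+1}$. Thus $m_a^+(n)$ tends to infinity and
is eventually attained within a listed code word, where (K2) determines $m_a$.
The property in question therefore agrees almost surely with a tail event of
$(\Lambda_j)$, the same one for both sources.\ew

\sect{VI. Stationary Sources}

Theorem 6 is uniform in the number of states, and it allows a relative entropy
proportional to $n$. We can therefore approximate a stationary source by Markov
chains of high order.

Let $(a_i)_{i\in\mathbb Z}$ be stationary, and let ${\cal P}_i$ be the
$\sigma$--field generated by the $a_j$ with $j\le i$. The source has {\it trivial
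tail field} if all events in $\bigcap_i{\cal P}_i$ have probability $0$ or $1$.
Examples are mixing Markov chains of any order, with or without forbidden words,
functions of such chains, and stationary codings of independent, identically
distributed sequences.

\begin{stm}{Theorem $12$}
Let $q$ be prime. Let $(a_i)$ be stationary with trivial tail field, and suppose
that $a_1$ is not almost surely constant. Then almost surely $\kk(a)$ is normal
and $J_a(n)/n\to(q-1)/2q$.
\end{stm}

\bw The source is mixing, so all powers of the shift are ergodic. Its entropy
rate $\sf H$ is positive, since otherwise $a_1$ would be measurable for the tail
field. Let $\nu_i$ be the conditional law of $\sum_{j>i}a_jt^j$ given
${\cal P}_i$.

{\it Step 1: the heights are $o(n)$.} Fix $\tau>0$. Given $a_1\dots a_n$, exactly
one continuation of length $\lceil\tau n\rceil$ has only zero outputs. The event
that this continuation occurs and has conditional probability at most
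$e^{-{\sf H}\tau n/2}$ has probability at most $e^{-{\sf H}\tau n/2}$. By the
Shannon--McMillan--Breiman theorem, the actual continuation satisfies this bound
for all large $n$. By Borel--Cantelli and (K2), $m_a(n)=o(n)$ almost surely.

{\it Step 2: $\nu_0$ has no atoms.} By the ergodic theorem, the $\nu_0$--mass of
the actual word $a_1\dots a_n$ is $e^{-{\sf H}n+o(n)}$. So almost surely the actual
future is not an atom, which means that $\nu_0$ has none. Consequently
$\alpha_0$, computed with $\nu_0$ in place of the machine's law, has mean $o(M)$
as $M\to\infty$.

{\it Step 3: the possible futures span almost everything.} Let $V_i$ be the
closed subgroup of $F$ generated by the differences of points in the support of
$\nu_i$. Almost surely $V_i\subset V_{i-1}$. Let $V$ be the closure of
$\bigcup_iV_i$. Whether $V$ meets a given ball is a tail event, and there are
countably many balls. So $V$ is almost surely constant. By stationarity $tV=V$,
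and by Step 2, $V\ne0$. Since $q$ is prime, $V$ is a closed
$\ff_q[t,t^{-1}]$--submodule of $F$. Hence $V=F$.

Thus $V_{-i}$ contains an element of degree $0$ with probability tending to one.
By stationarity, $V_0$ contains an element of degree $-i$ with the same
probability. The image $\bar V$ of $V_0$ in $t\OO/t^{B+1}\OO$ therefore has mean
dimension $B-o(B)$. The entropy of a sum of $k$ independent samples from $\nu_0$,
taken modulo $t^{B+1}$, tends to $\log|\bar V|$ as $k\to\infty$. So the mean of
$\beta_0/B$, computed with $\nu_0$, can be made arbitrarily small.

{\it Step 4: the machine.} Fix $b$ and $\tau$, and let $c_0$ be as in Lemma 3.
Put $\eps=\min(1/24,c_0/(2C_1))$. By Step 3 choose $B$ and $k$ with
$\EE\beta_0<\eps B/2$, and put $\delta=\eps/k$. By Step 2 choose an even multiple
$M\ge\delta^{-2}$ of $B$ with $\EE\alpha_0<\delta^2M/2$.

Let $\PP$ be the machine that remembers the last $d$ symbols (at first, all of
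them) and emits the next one with the source's conditional probability. Put
${\sf H}_d=H(a_0|a_{-d},\dots,a_{-1})$, which tends to $\sf H$. On words of length
$M$, the mean relative entropy of $\nu_0$ with respect to the machine's law from
the state $a_{1-d}\dots a_0$ is $M({\sf H}_d-{\sf H})$. Both $\alpha_0$ and
$\beta_0$ are continuous functions of the law on these words. So for large $d$
the two strict inequalities hold for the machine as well, and
${\sf H}_d-{\sf H}<M^{-5}/4$.

{\it Step 5: conclusion.} Let ${\cal T}_n$ be the event that
$$\sum_{i<2n,\ M|i}\alpha_i\le\delta^2n,\quad
\sum_{i<2n,\ B|i}\beta_i\le\eps n,\quad
\max_{i\le n}h(\xi_i)\le\frac nM,\quad
\log\frac{\Pr(a_1\dots a_{2n})}{\PP(a_1\dots a_{2n})}\le\frac n{2M^5}.$$
By Step 1, the ergodic theorem and the Shannon--McMillan--Breiman theorem, almost
surely ${\cal T}_n$ holds for all large $n$.

Put $\rho=2\lfloor\delta n/2\rfloor$. Suppose that
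${\cal T}_n\cap\{\xi_n\in\Omega(n,\rho)\}$ has probability at least $n^{-2}$, and
let $\QQ$ be the source conditioned on this event. Then
$\kappa\le n/(2M^5)+2\log n$, so (\ref{hyp}) holds for large $n$. Lemma 3$(i)$ and
Theorem 6 give
$$c_0\rho\le D(\xi_n;G_\rho)\le c_0\delta n/2,$$
which is false for large $n$. By Borel--Cantelli, almost surely
$\xi_n\notin\Omega(n,\rho)$ for all large $n$. Lemma 3$(ii)$ finishes the
proof.\ew

{\it Remark}\quad Ergodicity and positive entropy do not suffice, as the second
example of Section IV shows when it is given a random phase. For nonprime $q$
some further condition is needed, since the symbols might lie in a subfield.

\medskip
{\it Open Problems}\quad Does Theorem 12 hold for every totally ergodic source of
positive entropy? Does the Law of the Iterated Logarithm in Theorem 10 survive
with memory $cn$? Does Theorem 8 have an analogue for $2$--adic complexity?

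\sect{VII. Conclusion}

A balanced machine can bias the linear complexity profile near time $n$ by more
than an exponentially small amount only if its memory is of order $n$, and this
order suffices. With memory $O(n^{1-\eps})$, it satisfies the ideal Law of the
Iterated Logarithm for $J$ and has the ideal L\'evy classes for $m^+$. Over a
prime field, $\kk$ maps almost every output of a nonconstant stationary source
with trivial tail field to a normal sequence.

These sources can have arbitrarily small entropy rate. A generator that obeys the
coin tossing laws for linear and jump complexity may thus still be very far from
uniform.

\end{document}
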